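# THE EPISTEMIC FRACTION AS A DISTILLATION WEIGHT: A SHARP CROSS-ENTROPY ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Knowledge Distillation (KD) from a teacher that is reliable on only some inputs requires a per-sample balance between the teacher and the observed label. A recent method sets this balance by thresholding the *epistemic fraction*, the share of a Bayesian teacher's uncertainty that is epistemic. We ask what happens if the fraction itself is used as the weight of the label. For a teacher with a correct posterior and a student that fits one stored target per input, we compare the resulting excess cross-entropy with that of the best weight. If uncertainty is measured by the Gini index, the fraction loses at most a factor of 2, for every posterior and every number of classes $K$. The constant is sharp for each $K\ge3$, and no function of the two Gini uncertainties improves it uniformly in $K$. If uncertainty is measured by Shannon entropy, which is the usual choice and the one that matches the loss, the worst-case factor is $\Theta(\log K/\log\log K)$. No target built from the teacher's prediction, the label, and the two Shannon uncertainties avoids this growth. Among Tsallis entropies, Shannon entropy is the critical case between bounded and infinite factors. The analysis yields a threshold-free distillation rule with a sampling guarantee independent of $K$.

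## 1 INTRODUCTION

Knowledge Distillation (KD) (Hinton et al., 2015) trains a student on a mixture of observed labels and teacher predictions. Both can be viewed as estimates of the Bayes Class Probabilities (BCPs) (Menon et al., 2021). The label is unbiased but noisy, while the teacher may be accurate on some inputs and wrong on others. Anonymous (2026) call such a model a *partially expert teacher (PET)*. They bound the error of Stochastic Gradient Descent (SGD) by per-sample costs of the two supervision sources.

Those costs depend on the unknown BCPs. Their method therefore computes the aleatoric uncertainty (AU) and epistemic uncertainty (EU) of a Bayesian teacher and forms the *EU fraction* $r=\mathrm{EU}/(\mathrm{EU}+\mathrm{AU})$. It then splits the training set by fitting a Gaussian mixture to $r$. Their analysis supplies no threshold, and they leave a formal link between the uncertainties and the costs open. They consider both Gini and Shannon uncertainties, and choose the latter on empirical grounds.

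The EU fraction already lies in $[0,1]$. It is zero when the teacher is exact and one when the label is exact. This suggests a question: *is the fraction itself a good weight for the label, and does it matter how uncertainty is measured?* Under squared error, the Gini fraction is the classical credibility weight and is optimal (Bühlmann, 1967). Students, however, are evaluated by cross-entropy, which can exceed squared error by an unbounded factor. One might expect the Shannon fraction to take over in that case. We show that, in the worst case over posteriors, it does not.

**Contributions** We make no parametric assumption on the teacher's posterior and prove the following.

- **A sharp guarantee for the Gini fraction.** Its excess cross-entropy is at most twice that of the best weight. This is the best constant available, uniformly in $K$, to any rule that reads the Gini AU and EU.
- **The exact order for the Shannon fraction.** Its worst-case factor is $\Theta(\log K/\log\log K)$. The lower bound covers every way of forming a target from the Shannon uncertainties, the teacher's prediction, and the label. We also classify all Tsallis entropies.
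- **Threshold-free distillation.** A smoothed Gini fraction computed from posterior samples keeps the factor 2, up to a vanishing error that does not depend on $K$.

## 2 RELATED WORKS

**Mixing Teacher and Label Supervision** Morad et al. (2026) analyze SGD with exact or noisy BCPs, and Anonymous (2026) extend this analysis to sample-wise routing. Hemmatian et al. (2024) set the mixing weight from EU and the temperature from AU. Exact weights have been derived for quadratic criteria, including variance-based weighting of teacher and student estimates (Cui & Pei, 2026) and mixed supervision through a fixed representation (Sudjianto & Burakov, 2026). We instead bound the cross-entropy of an uncertainty-based weight against that of the best weight.

**Linear Bayes Estimation** Bühlmann (1967) found the best linear combination of an observation and a prior mean under squared error. Fienberg & Holland (1973) study related shrinkage for multinomial probabilities. For conjugate priors, including the Dirichlet, the linear rule is the posterior mean (Jewell, 1974; Diaconis & Ylvisaker, 1979), so it is also optimal under cross-entropy. The Gini fraction is also the association measure $\tau$ of Goodman & Kruskal (1954). To our knowledge, no multiplicative cross-entropy guarantee for this weight was known for arbitrary priors.

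**Uncertainty Decompositions** Entropy- and variance-based decompositions are standard (Depeweg et al., 2018). Their epistemic parts are the teacher's expected log-loss and squared-loss regrets (Paplhám et al., 2026). Hofman et al. (2025) argue for adapting the measure to the task, and for matching it to the loss in selective prediction. Wimmer et al. (2023) and Christensen et al. (2026) examine shortcomings of the Shannon decomposition. Toure & Stephens (2026) split EU by class, and Johnson et al. (2024) obtain second moments of the BCPs from label pairs. Our results give a decision problem in which the decomposition matched to the loss is worse than a mismatched one by an unbounded factor.

## 3 ANALYSIS OF THE EU FRACTION AS A WEIGHT

We first define the cost of a weight, then treat the Gini fraction, and finally turn to the other decompositions. Appendix B contains the proofs. Logarithms are natural.

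### 3.1 KD Setup

**Learning Framework** The training set consists of distinct inputs, each with one label that is drawn once and reused in every epoch. Fix one input. Let $P$ be its true BCP vector on $K$ classes, $Y\sim P$ its label, $e_Y$ the one-hot encoding, and $\Phi$ the teacher's prediction. The cross-entropy KD objective with teacher weight $\lambda$ and label weight $w=1-\lambda$ has the target

$$T_w=w\,e_Y+(1-w)\Phi .$$

**Assumptions** We use two conditions.

*AS1 (Correct posterior).* Given the teacher's training data, $P$ is distributed according to the teacher's posterior, and $\Phi=\mathbb E P$.

The posterior may be any distribution on the simplex. It may be concentrated on some inputs and diffuse on others, which makes the teacher a PET. No independence across inputs is needed.

*AS2 (Student expressiveness).* The student attains the pointwise minimizer of its training objective, so it outputs $T_w$ at the input.

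This is the finite-dataset form of the expressiveness condition of Anonymous (2026).

**Supervision Costs** With expectations over $P$ and $Y$, define

$$R(w)=\mathbb E\,D_{KL}(P\,\|\,T_w),\qquad S(w)=\mathbb E\|P-T_w\|^2 .$$

Let $R^*$ and $S^*$ be their minima over $[0,1]$. Under AS2, $R(w)$ is the student's expected excess cross-entropy on a fresh label at this input. The benchmark $R^*$ is the cost of a weight chosen with full knowledge of the posterior, before the label is seen.

These are also the two costs in Theorem 2 of Anonymous (2026), when the stored target is treated as a deterministic teacher. For a linear softmax head on features $h$, the per-sample term of that bound has expectation $c_1(\|h\|^2+1)S(w)+c_2R(w)$, where $c_1,c_2$ depend on the model and the step size. Our proofs do not use that bound.

**Uncertainty Decompositions** For $q>0$, let $H_q(p)=(1-\sum_kp_k^q)/(q-1)$ be the Tsallis entropy. The limit $H_1$ is Shannon entropy, and $H_2$ is the Gini index. Set

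$$\mathrm{TU}_q=H_q(\Phi),\quad \mathrm{AU}_q=\mathbb EH_q(P),\quad \mathrm{EU}_q=\mathrm{TU}_q-\mathrm{AU}_q,\quad r_q=\frac{\mathrm{EU}_q}{\mathrm{TU}_q}.$$

The fraction used by Anonymous (2026) is $r_1$. For the Gini case we write

$$v_k=\operatorname{Var}P_k,\quad a_k=\mathbb E[P_k(1-P_k)],\quad V=\sum_kv_k=\mathrm{EU}_2,\quad A=\sum_ka_k=\mathrm{AU}_2,$$

together with $G=A+V$ and $\rho=r_2=V/G$.

If $V=0$, the weight $0$ has zero cost, and if $A=0$, so does the weight $1$. We exclude these cases throughout, which ensures $R^*>0$. The *worst-case factor* of the order-$q$ fraction is

$$\Lambda_q(K)=\sup_{\text{posteriors on }K\text{ classes}}\frac{R(r_q)}{R^*}.$$

### 3.2 The Gini Fraction

We begin by locating the best weight.

**Proposition 1.** *The cost $R$ is strictly convex on $[0,1)$, with*

$$R'(w)=\sum_{k:\,\Phi_k>0}\frac{1}{w+(1-w)\Phi_k}\Big(\frac{w\,a_k}{1-w}-v_k\Big).\tag{1}$$

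*Its minimizer $w^*\in(0,1)$ satisfies $1-A/V\le w^*\le\sqrt\rho$. If the weight may also depend on the observed label $y$, the best choice is $v_y/(v_y+a_y)$.*

The best weight depends on class-wise moments that AU and EU discard. It can be of order $\sqrt\rho$, and hence far larger than $\rho$. The next result shows that this discrepancy has a limited cost.

**Proposition 2.** *For all $w,w'\in[0,1)$, $R(ww')\le R(w)+R(w')$.*

In particular, squaring a weight at most doubles its cost. The proof passes through a third independent label, an idea borrowed from the entropic Ruzsa triangle inequality (Ruzsa, 2009; Tao, 2010). We can now state the main guarantee.

**Theorem 1.** *For every $K$ and every posterior,*

$$R(\rho)\le2R^* .$$

*More generally, if $w/(1-w)$ is within a factor $\kappa\ge1$ of $V/A$, then*

$$R(w)\le2R^*+(\kappa-1)S^*\le(1+\kappa)R^*.\tag{2}$$

Since $\rho$ minimizes $S$ exactly, it is within a factor 2 of optimal for *every* nonnegative combination of $S$ and $R$. The model-dependent constants $c_1,c_2$ are therefore not needed to choose the weight. Summing over inputs gives the same guarantee for the training set.

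**Theorem 2.** *(i) $\Lambda_2(2)=1$, and $\Lambda_2(K)=2$ for every $K\ge3$.*

*(ii) Any rule $w=F_K(\mathrm{AU}_2,\mathrm{EU}_2)$ has worst-case factor at least $2-o(1)$ as $K\to\infty$.*

Thus no threshold, rescaling, or learned map of the Gini uncertainties has a better uniform guarantee than their plain fraction.

### 3.3 The Shannon and Tsallis Fractions

We next consider the decomposition generated by the loss itself.

**Theorem 3.** *As $K\to\infty$:*

*(i) $\Lambda_1(K)=\Theta(\log K/\log\log K)$.*

*(ii) For every rule, possibly randomized, that maps $(\Phi,\mathrm{AU}_1,\mathrm{EU}_1,Y)$ to a target $T$ in the simplex, some posterior satisfies*

$$\mathbb E\,D_{KL}(P\|T)\ge c\,\frac{\log K}{\log\log K}\,R^*,$$

*where $c>0$ is an absolute constant.*

Part (ii) includes thresholds on $r_1$, uncertainty-dependent temperatures, and gates based on confidence or teacher-label agreement. The plain Shannon fraction is order-optimal among all of them. Its weakness comes from the information that the Shannon uncertainties omit.

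**Theorem 4.** *If $0<q<1$, then $\Lambda_q(K)=\infty$ for all $K\ge2$. If $q>1$, there is a constant $C_q$ such that $2\le\Lambda_q(K)\le C_q$ for all $K\ge3$.*

### 3.4 Interpreting the Gap

Two posteriors explain Theorem 3. Let $\nu$ be the uniform distribution on classes $3,\dots,K$.

- **Posterior I (reliable label).** $P=(1-\varepsilon)e_Z+\varepsilon\nu$, where $Z$ is uniform on $\{1,2\}$.
- **Posterior II (reliable teacher).** With probability $1-\varepsilon$, $P=(e_1+e_2)/2$. Otherwise $P=e_J$ with $J\sim\nu$.

Both have the same mean $\Phi$. The first calls for a label weight near one, and the second for a weight near zero. Their Gini fractions are indeed $1-O(\varepsilon)$ and $O(\varepsilon)$.

Shannon entropy charges about $\varepsilon\log K$ for the rare classes. In I, this charge belongs to the Bayes risk and cancels from the excess risk. In II, a label weight as small as $\varepsilon$ already removes the dependence on $K$. The charge is thus irrelevant to the decision in both cases. Yet for a suitable $\varepsilon$ of order $1/\log K$, it makes the Shannon AU and EU of the two posteriors identical.

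## 4 THRESHOLD-FREE UNCERTAINTY-GUIDED KD

In practice, $A$ and $V$ are estimated from posterior samples. A sample can miss a rare event and push the weight to $0$ or $1$, so we smooth both estimates.

**Algorithm 1** (for each training input, given $\Phi$)

1. Draw $P^{(1)},\dots,P^{(2M)}$ independently from the posterior, and set $\delta=2/M$.
2. Compute $\hat A=\frac1M\sum_{m\le M}H_2(P^{(m)})$ and $\hat V=\frac1M\sum_{m>M}\|P^{(m)}-\Phi\|^2$.
3. Set $\hat w=(\hat V+\delta)/(\hat A+\hat V+2\delta)$, and train on the target $T_{\hat w}$.

**Theorem 5.** *For every $K$, every $M\ge1$, and every posterior,*

$$\mathbb E\,R(\hat w)\le2R^*+\sqrt{2R^*/M}+2/M .$$

The rule treats each input separately, so it does not require the training set to split into two populations.

AS1 can also be relaxed. Suppose the true law of $P$ has density between $1/\beta$ and $\beta$ with respect to the posterior. Each cost is the expectation of a nonnegative function of $P$, so it changes by at most a factor $\beta$. The guarantee for $\rho$ then holds with factor $2\beta^2$.

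## 5 CONCLUSION

The EU fraction, introduced as a score for routing samples, can serve directly as a distillation weight. With the Gini decomposition it is within a sharp factor 2 of the best weight under cross-entropy. With the Shannon decomposition the worst-case factor grows as $\log K/\log\log K$, and no post-processing of those uncertainties removes the growth.

# APPENDIX

## A BASIC FACTS AND INEQUALITIES

Classes with $\Phi_k=0$ have $P_k=0$ almost surely and are omitted. We write $u_k(w)=w+(1-w)\Phi_k\in[w,1]$, and $H_b$ for the binary entropy.

• Since $T_w-P=w(e_Y-P)+(1-w)(\Phi-P)$ and $\mathbb E[e_Y\mid P]=P$,

$$\mathbb E(T_{w,k}-P_k)^2=w^2a_k+(1-w)^2v_k,\qquad S^*=S(\rho)=\frac{AV}{G}.\tag{3}$$

• For probability vectors $p,t$, the positive and negative parts of $p-t$ have equal mass. Pinsker's inequality therefore gives

$$D_{KL}(p\|t)\ge\tfrac12\|p-t\|_1^2\ge\|p-t\|^2,\qquad\text{so}\qquad R(w)\ge S(w)\ge S^*.\tag{4}$$

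• For $0<t\le1$, let $\psi(t)=\int_0^1\frac{dz}{z+(1-z)t}$, which equals $\frac{\log(1/t)}{1-t}$ for $t<1$. Using $t\log(1/t)\le1-t$ for the last step,

$$\tfrac12\log(e/t)\le\max\{1,\log(1/t)\}\le\psi(t)\le\log(e/t).\tag{5}$$

• We have $D_{KL}(p\|t)=\sum_kD(p_k,t_k)$, where for scalars

$$D(p,t)=p\log\frac pt-p+t=(p-t)^2\int_0^1\frac{(1-z)\,dz}{(1-z)t+zp}.$$

Consequently, for $p\in[0,1]$ and $t\in(0,1]$,

$$D(p,t)\ge\frac{(p-t)^2}{2\max\{p,t\}},\qquad D(p,t)\ge\tfrac14(p-t)^2\log(e/t).\tag{6}$$

For the second bound, replace $p$ by $1$ inside the integral. The integrand is then a product of two nonincreasing functions, so the integral is at least $\psi(t)/2$ by Chebyshev's integral inequality.

• If at most $K$ numbers $x_k\ge0$ sum to $s$, Jensen's inequality gives

$$\sum_kx_k\log(e/x_k)\le s\log(eK/s).\tag{7}$$

• For any probability vector $p$ and class $j$, we have $p_j(1-p_j)=\sum_{k\ne j}p_kp_j\le\sum_{k\ne j}p_k(1-p_k)$. Hence

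$$\sum_{k\ne j}p_k(1-p_k)\ge\tfrac12H_2(p).\tag{8}$$

## B DETAILED PROOFS

### B.1 Proof of Proposition 1

*Proof.* Let $Y'\sim P$ be a second label, independent of $Y$ given $P$. Then $R(w)=\mathbb E[-\log T_{w,Y'}]-\mathrm{AU}_1$. Put $d_k=\mathbb EP_k^2$. Since $\Pr(Y=Y'=k)=d_k$ and $\Pr(Y\ne k,\,Y'=k)=a_k$,

$$R(w)=-\mathrm{AU}_1-\sum_kd_k\log u_k(w)-\sum_ka_k\log\big((1-w)\Phi_k\big).\tag{9}$$

As $A>0$, this is strictly convex and diverges at $w=1$. The terms of class $k$ have derivative

$$\frac{a_k}{1-w}-\frac{d_k(1-\Phi_k)}{u_k}=\frac1{u_k}\Big(\frac{wa_k}{1-w}+(a_k+d_k)\Phi_k-d_k\Big).$$

The identities $a_k+d_k=\Phi_k$ and $d_k-\Phi_k^2=v_k$ give (1). Since $w\le u_k\le1$,

$$\frac{wA}{1-w}-\frac Vw\le R'(w)\le\frac A{1-w}-V.\tag{10}$$

By (1), $R'(0)<0$, so $w^*\in(0,1)$ and $R'(w^*)=0$. The upper bound in (10) gives $1-w^*\le A/V$. The lower bound gives

$$\frac{(w^*)^2}{1-(w^*)^2}\le\frac{(w^*)^2}{1-w^*}\le\frac VA=\frac\rho{1-\rho},$$

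so $(w^*)^2\le\rho$.

Finally, the part of the cost on the event $Y=y$ that depends on the weight is $-d_y\log u_y(w)-a_y\log(1-w)$. Its derivative is the $y$-th term of (1), so it is minimized at $v_y/(v_y+a_y)$. □

### B.2 Proof of Proposition 2

*Proof.* Let $Q_w(y,y')=w\mathbb 1\{y=y'\}+(1-w)\Phi_{y'}$. Row $Y$ of this stochastic matrix is $T_w$, and $Q_wQ_{w'}=Q_{ww'}$. Fix $P$. For all $y,y'$,

$$Q_{ww'}(y,y')\ge\sum_{z:\,P_z>0}P_z\,\frac{Q_w(y,z)\,Q_{w'}(z,y')}{P_z}.$$

Jensen's inequality yields

$$-\log Q_{ww'}(y,y')\le-\sum_zP_z\log Q_w(y,z)-\sum_zP_z\log Q_{w'}(z,y')-H_1(P).$$

Average over independent $y,y'\sim P$, subtract $H_1(P)$ from both sides, and take the expectation over $P$. Each of $(y,y')$, $(y,z)$ and $(z,y')$ is a pair of independent labels from $P$. The left side thus becomes $R(ww')$, and the right side becomes $R(w)+R(w')$. □

### B.3 Proof of Theorem 1

*Proof.* Suppose first that $w^*>\rho$. Proposition 1 gives $\rho\in[(w^*)^2,w^*]$. By convexity and Proposition 2,

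$$R(\rho)\le\max\{R((w^*)^2),R(w^*)\}\le2R^*.$$

Suppose next that $w^*\le\rho$. By (10), $R'(\rho)\le G-V=A$. Convexity, (3) and (4) give

$$R(\rho)-R^*\le(\rho-w^*)R'(\rho)\le\rho A=S^*\le R^*.$$

This proves the first claim.

By (10), $-V/z\le R'(z)\le A/(1-z)$. Integrating between $\rho$ and $w$ gives

$$R(w)\le2R^*+X(w),\qquad X(w)=\begin{cases}V\log\dfrac{\rho}{w},&w\le\rho,\\[2mm]A\log\dfrac{1-\rho}{1-w},&w\ge\rho.\end{cases}\tag{11}$$

The function $X$ increases as $w$ moves away from $\rho$, so it suffices to check the two extreme weights allowed in (2). If $w/(1-w)=V/(\kappa A)$, then $\rho/w=1+(\kappa-1)A/G$. If $w/(1-w)=\kappa V/A$, then $(1-\rho)/(1-w)=1+(\kappa-1)V/G$. In both cases, $\log(1+x)\le x$ gives $X(w)\le(\kappa-1)S^*$. □

### B.4 Proof of Theorem 2

*Proof.* (i) For $K=2$ we have $v_1=v_2$ and $a_1=a_2$, so (1) gives $w^*=\rho$.

For $K\ge3$, let $P=(e_1+e_2)/2$ with probability $1-\varepsilon$, and $P=e_3$ otherwise. In the second case the divergence is $-\log(w+(1-w)\varepsilon)$. In the first case, the target entries of the observed and unobserved classes in $\{1,2\}$ are at least $(1-\varepsilon)(1+w)/2$ and $(1-\varepsilon)(1-w)/2$. Therefore

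$$\varepsilon\log\frac1{w+\varepsilon}\le R(w)\le\varepsilon\log\frac1w-\log(1-\varepsilon)-\tfrac12\log(1-w^2).$$

Taking $w=\sqrt\varepsilon$ gives $R^*\le\frac\varepsilon2\log\frac1\varepsilon+O(\varepsilon)$. Hence, as $\varepsilon\to0$,

$$w=O(\varepsilon)\quad\Longrightarrow\quad R(w)/R^*\ge2-o(1).\tag{12}$$

Here $A=(1-\varepsilon)/2$ and $V=\frac32\varepsilon(1-\varepsilon)$, so $\rho\le3\varepsilon$. Together with Theorem 1, this proves (i).

(ii) Set $\varepsilon=1/(K-2)$. We construct a second posterior with the same $A$ and $V$:

$$P=(b+\xi)e_1+(0.1-\xi)e_2+(0.9-b)\nu,\qquad\xi=\pm\sqrt{3\varepsilon(1-\varepsilon)/4},$$

with a uniform sign. Its Gini EU is $2\xi^2=V$. Its Gini AU is $0.99-b^2-2\xi^2-\varepsilon(0.9-b)^2$. For large $K$, the intermediate value theorem gives $b\in[0.69,0.71]$ for which this equals $(1-\varepsilon)/2$. The rule must therefore return the same $w$ for both posteriors.

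For the second posterior, bounding KL by the $\chi^2$ divergence gives

$$R^*\le R(0)\le\xi^2(1/b+10)\le9\varepsilon.$$

The classes $k\ge3$ have total mass at least $0.19$, and each has $P_k\le\varepsilon/4$. If $w\ge\varepsilon$ and $Y$ is such a class, then (6) gives $D_{KL}(P\|T_w)\ge D(P_Y,u_Y)\ge\frac9{32}w$. Thus $R(w)\ge w/20$ whenever $w\ge\varepsilon$.

If $w\ge360\varepsilon$, the ratio on the second posterior is at least 2. Otherwise (12) applies to the first. □

### B.5 Proof of Theorem 3

*Proof.* **Lower bound.** Consider Posteriors I and II of Section 3.4. Their Shannon AUs are $H_b(\varepsilon)+\varepsilon\log(K-2)$ and $(1-\varepsilon)\log2$. By continuity these agree for some $\varepsilon\in(0,1/2)$, and this value satisfies $\varepsilon\le\log2/\log(K-2)$. The posteriors have the same $\Phi$, so they also have the same $\mathrm{EU}_1$ and the same law of $Y$.

Both have a cheap weight. In I, take $w=1-\varepsilon$. If $Y=Z$, the target is at least $P_Z$ on class $Z$ and equals $\varepsilon P_k$ on classes $k\ge3$, so the divergence is at most $\varepsilon\log(1/\varepsilon)$. Otherwise, which has probability $\varepsilon$, we have $T_w\ge\varepsilon P/2$ coordinatewise, so the divergence is at most $\log(2/\varepsilon)$.

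In II, take $w=\varepsilon$. With probability $\varepsilon$, $P$ is one-hot and the divergence is at most $\log(1/\varepsilon)$. Otherwise $T_w\ge(1-\varepsilon)^2P$, which contributes at most $-2(1-\varepsilon)\log(1-\varepsilon)\le2\varepsilon$. In both posteriors, therefore,

$$R^*\le2\varepsilon\log(e/\varepsilon)=O(\log\log K/\log K).$$

Given $Y$, the rule produces the same law of $T$ under both posteriors. If $Y=1$, then $P_2=0$ in I and $P_2=1/2$ in II. Writing $t$ for the second coordinate of $T$, (4) shows that the two divergences sum to at least $t^2+(1/2-t)^2\ge1/8$. The case $Y=2$ is symmetric. The two expected costs thus sum to at least $(1-\varepsilon)/8$, so one of them is at least $1/32$. This proves (ii) and the lower bound in (i).

**Upper bound.** Let $K\ge3$, $L=\log K$, $\gamma=\log(e/G)\ge1$, and $\omega=V/A$. Order the classes so that $\Phi_1$ is largest. Then $1-\Phi_1\le G$. We establish five estimates and then combine them.

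*Step 1: entropy bounds.* Write $H_1(p)=\sum_kx_k\psi(p_k)$ with $x_k=p_k(1-p_k)\le p_k$. By (5) and (7),

$$H_2(p)\le H_1(p)\le H_2(p)\log\big(eK/H_2(p)\big).$$

Apply this to $\Phi$, and to $P$ together with Jensen's inequality:

$$\mathrm{TU}_1\le G(L+\gamma),\qquad A\le\mathrm{AU}_1\le A\big(L+\gamma+\log(1+\omega)\big).\tag{13}$$

*Step 2: a lower bound on $\mathrm{EU}_1$.* We have $\mathrm{EU}_1=\mathbb ED_{KL}(P\|\Phi)\ge\mathbb E\sum_{k\ne1}D(P_k,\Phi_k)$. By (6), this is at least $\frac\gamma4\sum_{k\ne1}v_k$. By the log-sum inequality, it is also at least $\mathbb ED(1-P_1,1-\Phi_1)\ge\frac\gamma4v_1$. Averaging the two bounds,

$$\mathrm{EU}_1\ge V\gamma/8.\tag{14}$$

*Step 3: controlling $\gamma$.* By (9) and (8),

$$R^*+\mathrm{AU}_1\ge\sum_{k\ne1}a_k\log\frac1{\Phi_k}\ge\frac A2\log\frac1G.$$

Since $A\le\mathrm{AU}_1$, it follows that

$$A\gamma\le3\,\mathrm{AU}_1+2R^*.\tag{15}$$

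*Step 4: large $\omega$.* Given $P$, let $j$ be a most likely class. Suppose $Y=y\ne j$, so that $1-P_y\ge1/2$. The target puts mass at most $1-w$ outside $y$. Merging all classes other than $y$ gives

$$D_{KL}(P\|T_w)\ge(1-P_y)\log\frac1{1-w}-\log2\ge(1-P_y)\log\frac1{4(1-w)}.$$

Take $w=w^*$, for which $1-w^*\le1/\omega$. Summing over $y\ne j$ with probabilities $P_y$ and using (8),

$$R^*\ge\frac A2\log\frac\omega4\ge\frac A4\log\omega\qquad\text{if }\omega\ge16.\tag{16}$$

*Step 5: small $\rho$.* Suppose $\rho\le1/4$, so that $w^*\le1/2$. By (1), $-R'(z)\le\sum_kv_k/u_k(z)$. Integrating over $[0,w^*]$ and using (5),

$$\mathrm{EU}_1=R(0)\le R^*+\sum_kv_k\log(e/\Phi_k).\tag{17}$$

Let $m_k=\max\{\rho,\Phi_k\}$. The $k$-th entry of $T_{w^*}$ is at most $u_k(w^*)\le2\sqrt{m_k}$, and $\log(e/(2\sqrt{m_k}))\ge\frac14\log(e/m_k)$. Hence (6) and (3) give

$$\sum_kv_k\log(e/m_k)\le64R^*.$$

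The classes with $\Phi_k\ge\rho$ therefore contribute at most $64R^*$ to the sum in (17). The remaining classes have total variance $V'\le64R^*/\log(e/\rho)$. Since $v_k\le\Phi_k$, (7) bounds their contribution by

$$V'\log\frac{eK}{V'}=V'\Big(L+\log\frac1\rho\Big)+V'\gamma+V'\log\frac V{V'}.$$

The last two terms sum to at most $2V\gamma$. Thus

$$\mathrm{EU}_1\le\Big(129+\frac{64L}{\log(1/\rho)}\Big)R^*+2V\gamma\qquad\text{if }\rho\le1/4.\tag{18}$$

*Combining the estimates.* Put $r=r_1$ and $\tau=16\sqrt L$. By (11), it suffices to bound $X=X(r)$. By (3) and (4), $V\le(1+\omega)R^*$ and $A\le(1+1/\omega)R^*$. There are four cases.

(a) $r\le\rho$ and $\omega\le\tau$. By (13) and (14), $r\ge\rho/(8L+8)$. Hence $X\le(1+\tau)\log(8L+8)\,R^*$.

(b) $r\le\rho$ and $\omega>\tau$. By (14), (13) and (16),

$$X\le V\log\frac1r\le V\frac{\mathrm{AU}_1}{\mathrm{EU}_1}\le8A\big(L+1+\log(1+\omega)\big)=O\Big(1+\frac L{\log\tau}\Big)R^*.$$

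(c) $r>\rho$ and $\omega\ge1/\tau$. By (13) and (15),

$$\frac{1-\rho}{1-r}=\frac{A\,\mathrm{TU}_1}{G\,\mathrm{AU}_1}\le\frac{A(L+\gamma)}{\mathrm{AU}_1}\le L+3+\frac{2R^*}A.$$

Hence $X\le A\log(L+3)+R^*\le\big((1+\tau)\log(L+3)+1\big)R^*$.

(d) $r>\rho$ and $\omega<1/\tau$. Here $\rho<1/\tau$, $V\le2R^*$ and $V\le A\le\mathrm{AU}_1$. By (18) and then (15),

$$X\le A\frac{\mathrm{EU}_1}{\mathrm{AU}_1}\le\Big(129+\frac{64L}{\log\tau}\Big)R^*+\frac{2VA\gamma}{\mathrm{AU}_1}\le\Big(145+\frac{64L}{\log\tau}\Big)R^*.$$

In every case, $X/R^*=O(\sqrt L\log L+L/\log L)=O(L/\log L)$ as $K\to\infty$. □

### B.6 Proof of Theorem 4

*Proof.* **The case $q<1$.** Let $P$ be $(1-\varepsilon,\varepsilon)$ or $(\varepsilon,1-\varepsilon)$ with equal probability. Then $A=2\varepsilon(1-\varepsilon)$, and (9) reads

$$R(1-\lambda)=-(1-A)\log(1-\lambda/2)-A\log(\lambda/2)-H_b(\varepsilon).$$

Taking $\lambda=2A$ gives $R^*\le H_b(A)=O(\varepsilon\log(1/\varepsilon))$. For every $\lambda$, we have $R(1-\lambda)\ge\lambda/4-H_b(\varepsilon)$. Since $1-r_q=\mathrm{AU}_q/\mathrm{TU}_q$ is of order $\varepsilon^q$, the ratio diverges as $\varepsilon\to0$.

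**The case $q>1$.** The function $H_q$ is Lipschitz, so $r_q=O(\varepsilon)$ in the three-class example of B.4. By (12), $\Lambda_q(K)\ge2$.

For the upper bound, let $c,C>0$ denote constants that depend only on $q$, and let $\asymp$ denote equality up to such constants. Since $1-x^{q-1}\asymp1-x$ on $[0,1]$,

$$\mathrm{AU}_q\asymp A,\qquad\mathrm{TU}_q\asymp G,\qquad1-r_q\asymp1-\rho.\tag{19}$$

Put $\Delta_k=P_k-\Phi_k$. Taylor's formula gives

$$\mathrm{EU}_q=q\sum_k\mathbb E\Big[\Delta_k^2\int_0^1(1-z)(\Phi_k+z\Delta_k)^{q-2}dz\Big]\asymp\sum_k\mathbb E\big[\Delta_k^2(P_k+\Phi_k)^{q-2}\big].$$

The comparison holds because $\Phi_k+z\Delta_k$ lies between $\min\{z,1-z\}(P_k+\Phi_k)$ and $P_k+\Phi_k$, and $q-2>-1$. With $m=\max\{q,2\}$, we obtain

$$c\sum_k\mathbb E|\Delta_k|^m\le\mathrm{EU}_q\le C\sum_k\mathbb E\frac{\Delta_k^2}{P_k+\Phi_k}.\tag{20}$$

Suppose $r_q\le\rho$. Jensen's inequality gives $\sum_k\mathbb E|\Delta_k|\le\mathbb E\|e_Y-\Phi\|_1=2G$. Hölder's inequality then gives $V^{m-1}\le(2G)^{m-2}\sum_k\mathbb E|\Delta_k|^m$, so $r_q\ge c\rho^{m-1}$.

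It follows that $\log(1/r_q)\le C\log(1/\rho)$: use (19) when $1-\rho$ is below a small constant, and $r_q\ge c\rho^{m-1}$ otherwise. Hence $\rho^n\le r_q\le\rho$ for an integer $n$ depending only on $q$. Convexity, Proposition 2 and Theorem 1 give $R(r_q)\le nR(\rho)\le2nR^*$.

Suppose $r_q>\rho$. By (19), the term $X=X(r_q)$ in (11) satisfies both $X\le CA$ and $X\le A\,\mathrm{EU}_q/\mathrm{AU}_q\le C\,\mathrm{EU}_q$. If $w^*\ge1/2$, then $A\le4S(w^*)\le4R^*$. If $w^*<1/2$, Jensen's inequality over $Y$, (6) and (20) give

$$R^*\ge\mathbb ED_{KL}\big(P\,\|\,w^*P+(1-w^*)\Phi\big)\ge\frac18\sum_k\mathbb E\frac{\Delta_k^2}{P_k+\Phi_k}\ge c\,\mathrm{EU}_q.$$

Either way, $X\le CR^*$. □

### B.7 Proof of Theorem 5

*Proof.* Let $Z_1,\dots,Z_{M+1}\in[0,2]$ be i.i.d. with mean $\mu$, and let $\bar Z$ be the average of the first $M$. A standard exchangeability argument gives, with $0/0=0$,

$$\mathbb E\frac{\mu}{\bar Z+\delta}=M\,\mathbb E\frac{Z_{M+1}}{Z_1+\dots+Z_M+2}\le M\,\mathbb E\frac{Z_{M+1}}{Z_1+\dots+Z_{M+1}}\le1.$$

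This applies to $\hat A$ and $\hat V$, which are independent and unbiased. Let

$$\eta=\frac{(\hat V+\delta)/V}{(\hat A+\delta)/A}.$$

Then $\mathbb E\eta\le1+\delta/V$ and $\mathbb E\eta^{-1}\le1+\delta/A$. Hence $x=\eta+\eta^{-1}-2\ge0$ satisfies $\mathbb Ex\le\delta(1/V+1/A)=\delta/S^*$.

The odds of $\hat w$ are within a factor $\kappa=\max\{\eta,\eta^{-1}\}$ of $V/A$. Since $x=(\kappa-1)^2/\kappa$, we have $\kappa-1=x+(\kappa-1)/\kappa\le x+\sqrt x$. By (2) and Jensen's inequality,

$$\mathbb ER(\hat w)\le2R^*+S^*\,\mathbb E(x+\sqrt x)\le2R^*+\delta+\sqrt{\delta S^*}.$$

Finally, $S^*\le R^*$ and $\delta=2/M$. □

## C LIMITATIONS AND FUTURE WORK

• The cost $R$ concerns fresh labels at the training inputs, for a student that fits one stored target per input. We do not bound the risk at new inputs or treat students that pool many labels. In particular, we do not cover the population setting of Anonymous (2026), where a new label is drawn at every step.

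• The benchmark is the best weight given the posterior. A label-dependent weight (Proposition 1), the full update $\mathbb E[P\mid Y]$, or an oracle that knows $P$ can do better.

• Theorem 5 accounts for sampling error in the weight, but takes $\Phi$ as given.

• The separation between the decompositions is a worst-case statement and grows slowly with $K$. We report no experiments, and do not claim that the Gini fraction wins on any particular dataset.
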